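\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Rank}{rank}

\title{\LARGE \bf
A Periodic-Trajectory Approach to the Linearization\\ of Flat Discrete-Time Systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Diwold, Kolar and Sch\"oberl showed that a smooth submersive discrete-time
system which is flat around an equilibrium, with backward-shifts allowed,
can be linearized locally by a dynamic feedback. The closed loop is again
submersive, and its trajectories correspond one-to-one to those of the
original system. Their proof rests on the functional independence of all
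shifts of the flat output and on the resulting structure of the flat
parameterization. We give a simpler, self-contained proof which needs
neither as a preliminary. On periodic sequences, the system equations and
the output equations together have exactly as many equations as unknowns,
and flatness makes their Jacobian matrix regular. Since every finite piece
of an output sequence can be continued periodically, the inverse function
theorem yields the whole correspondence of trajectories. The usual feedback
is then verified in one line.
\end{abstract}

\section{Introduction}

Flatness goes back to the work of Fliess, L\'evine, Martin and Rouchon on
continuous-time systems \cite{FLMR95}, \cite{FLMR99}. One of its central
consequences is that a flat system becomes linear under an endogenous
dynamic feedback. In discrete time, flatness was first studied with
forward-shifts only, see \cite{SRA04}, \cite{KK13}, and \cite{ABM08} for the
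associated feedbacks. Past inputs were admitted in \cite{GM20}, and past
values of all system variables by Diwold, Kolar and Sch\"oberl in
\cite{DKS}. The main theorem of the latter paper, \cite[Theorem~3]{DKS},
concerns smooth submersive systems which are flat in this wide sense around
an equilibrium. It provides a local linearizing dynamic feedback which
preserves submersivity and neither creates nor loses trajectories.

The difficulty is that the definition of flatness is one-sided. It says that
a solution can be recovered from its flat output, whereas the feedback
requires that \emph{every} output sequence near the equilibrium belongs to a
solution. In \cite[Section~II-B]{DKS}, this is obtained from the functional
independence of all forward- and backward-shifts of the flat output, for
which a proof is sketched. Later constructions of linearizing feedbacks
build on the same fact. This applies to the feedbacks with lower-order new
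inputs in \cite{KDGSa}, and to the prolongations and prelongations for
forward- and backward-flat systems in \cite{SKS26}.

Here we prove the theorem of \cite{DKS}, under the same assumptions,
directly from the definition. The missing direction is reduced to one square
system of equations for a periodic trajectory. The proof uses only the chain
rule and the inverse function theorem in finite dimensions, and ranks are
evaluated only at the equilibrium.

Several ingredients are borrowed. Deducing surjectivity from injectivity by
passing to periodic configurations is a classical device for cellular
automata, associated with Lawton's theorem on residually finite groups, see
\cite{Got73}, and \cite{CSC12}, \cite{Phu21} for more general alphabets. The
flatness identity is differentiated in \cite{KDGSb} to show that
linearizations of flat systems are flat. The feedback is the one of
\cite{DKS}, modeled on the continuous-time case, and we follow
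\cite[Section~4.1]{KDGSa} in taking samples of the flat output as its state
and in starting its verification from the normal form. Our contribution is
the periodic argument for flat systems, which we have not seen elsewhere.

Section~\ref{sec:flat} fixes the setting and establishes the correspondence
of trajectories. Section~\ref{sec:lin} derives the linearization theorem,
compares the proof with the earlier one, and closes with an example and the
consequence for reachability.

\section{Flatness and Periodic Trajectories}\label{sec:flat}

We study systems
\begin{equation}
x^{+}=f(x,u)\,,\qquad x\in\mathbb{R}^{n},\quad u\in\mathbb{R}^{m},
\label{eq:sys}
\end{equation}
with smooth $f$, near an equilibrium which we place at the origin. As in
\cite{DKS}, the system is assumed to be submersive,
\begin{equation}
\Rank Df(0)=n\,.\label{eq:subm}
\end{equation}
Nothing is assumed about $\partial_{x}f$ or $\partial_{u}f$ separately. We
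abbreviate $s=(x,u)$.

\subsection{Flat Outputs}

\begin{defn}\label{def:flat}
The system \eqref{eq:sys} is flat around the origin if there are integers
$q_{1},q_{2},r\geq0$ and smooth maps $\varphi$ and $F=(F_{x},F_{u})$,
defined near $0$ and vanishing there, with the following property. The
output
\begin{equation}
y(k)=\varphi(s(k-q_{1}),\dots,s(k+q_{2}))\label{eq:out}
\end{equation}
has $m$ components, and every sufficiently small solution $s$ of
\eqref{eq:sys} on the interval $I_{k}=\{k-q_{1},\dots,k+q_{2}+r\}$ satisfies
\begin{equation}
s(k)=F(y(k),\dots,y(k+r))\,.\label{eq:par}
\end{equation}
\end{defn}

\begin{rem}
In \cite[Definition~1]{DKS}, the past of a solution is described by
auxiliary variables $\zeta=g(x,u)$ such that $(f,g)$ is a local
diffeomorphism. Substituting $g(s(k-i))$ for $\zeta(k-i)$, and subtracting
the equilibrium value, brings a flat output in that sense into the form
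\eqref{eq:out}. Thus Definition~\ref{def:flat} covers every system that is
flat in the sense of \cite{DKS}.
\end{rem}

All assertions below are local in the same way as
Definition~\ref{def:flat}. An equation at time $k$ involves finitely many
samples, and it is asserted whenever these are sufficiently small. By
time-invariance, the bound does not depend on $k$. Following \cite{DKS}, a
\emph{one-to-one correspondence} between the trajectories of two systems is
a pair of mutually inverse maps which send solutions to solutions and which,
like \eqref{eq:out} and \eqref{eq:par}, are given by smooth functions of
finitely many neighboring samples.

\subsection{Correspondence of Trajectories}

\begin{lem}\label{lem:free}
Let \eqref{eq:sys} be flat around the origin. For every sufficiently small
sequence $y$ in $\mathbb{R}^{m}$, the sequence $s$ defined by \eqref{eq:par}
satisfies \eqref{eq:sys} and \eqref{eq:out}. Hence \eqref{eq:out} and
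\eqref{eq:par} form a local one-to-one correspondence between solutions $s$
and arbitrary sequences $y$.
\end{lem}

\begin{proof}
At a given time $k$, the two claimed equations involve only the
$N=q_{1}+q_{2}+r+2$ samples $y(k-q_{1}),\dots,y(k+q_{2}+r+1)$. We may
therefore continue these samples periodically and assume that $y$ has
period $N$.

For small $N$-periodic sequences $s$, solutions or not, put
\[
H(s)=\begin{pmatrix}x(k+1)-f(s(k))\\
\varphi(s(k-q_{1}),\dots,s(k+q_{2}))\end{pmatrix}_{k\in\mathbb{Z}/N\mathbb{Z}}.
\]
Both $s$ and $H(s)$ have $(n+m)N$ entries, and $H(0)=0$.

To see that $DH(0)$ is regular, let $\Delta s=(\Delta x,\Delta u)$ lie in
its kernel and fix $k$. Let $s_{\varepsilon}$ be the solution of
\eqref{eq:sys} on $I_{k}$ with initial state
$\varepsilon\Delta x(k-q_{1})$ and inputs $\varepsilon\Delta u$. (It need
not be periodic.) By the first row of $DH(0)\Delta s=0$, the sequence
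$\Delta s$ solves the linearized system, so it equals
$\partial_{\varepsilon}s_{\varepsilon}|_{\varepsilon=0}$ on $I_{k}$. By the
second row, the outputs of $s_{\varepsilon}$ at the times $k,\dots,k+r$
then have zero derivative at $\varepsilon=0$. Differentiating
\eqref{eq:par} along $s_{\varepsilon}$ gives $\Delta s(k)=0$.

By the inverse function theorem, there is a small periodic $s$ with
$H(s)=(0,y)$. This says that $s$ satisfies \eqref{eq:sys} and
\eqref{eq:out}. By Definition~\ref{def:flat}, it is the sequence given by
\eqref{eq:par}.
\end{proof}

The condition $\dim(y)=m$ serves precisely to make $H$ square. It cannot be
dropped, since for any system the output $y=(x,u)$ meets all other
requirements of Definition~\ref{def:flat}.

\section{Linearization and Reachability}\label{sec:lin}

We now use Lemma~\ref{lem:free} to turn the system into a shift register.

\subsection{The Linearizing Feedback}

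\begin{thm}[{\cite[Theorem~3]{DKS}}]\label{thm:main}
Let the smooth submersive system \eqref{eq:sys} be flat around an
equilibrium. Then, locally, there is a smooth dynamic feedback
\[
z^{+}=\alpha(x,z,v)\,,\qquad u=\beta(x,z,v)\,,\qquad v\in\mathbb{R}^{m},
\]
such that a state transformation brings the closed loop into Brunovsky
normal form, and
\begin{enumerate}
\item[(a)] the closed loop is submersive,
\item[(b)] its trajectories correspond one-to-one to those of
\eqref{eq:sys}.
\end{enumerate}
\end{thm}

\begin{proof}
Consider the shift register with the state
$w=(w_{0},\dots,w_{r})\in(\mathbb{R}^{m})^{r+1}$,
\begin{equation}
w^{+}=S(w,v):=(w_{1},\dots,w_{r},v)\,.\label{eq:reg}
\end{equation}
It is in Brunovsky normal form, and its solutions are
$w(k)=(y(k),\dots,y(k+r))$, $v(k)=y(k+r+1)$ with an arbitrary sequence
$y=w_{0}$. By Lemma~\ref{lem:free}, $F(w(k))$ solves \eqref{eq:sys}. That
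is, for all small $(w,v)$,
\begin{equation}
f(F(w))=F_{x}(S(w,v))\,.\label{eq:int}
\end{equation}

By \eqref{eq:subm}, $f$ has a smooth local right inverse sending $0$ to $0$.
Continue a small state $x(0)=x$ to a solution on $I_{0}$, backward with this
right inverse and forward with $u=0$. Then \eqref{eq:par} reads
$x=F_{x}(w(x))$ with $w(x)$ smooth and zero at $x=0$, so $DF_{x}(0)$ has
rank $n$. Choose $n$ independent columns of this matrix, and let $Pw$
collect the entries of $w$ belonging to the other columns. Then
\[
T(w)=(F_{x}(w),Pw)
\]
is a local diffeomorphism. Define the feedback by
\begin{equation}
z^{+}=PS(w,v)\,,\quad u=F_{u}(w)\,,\quad w=T^{-1}(x,z)\,.\label{eq:fb}
\end{equation}
In the closed loop we have $(x,u)=F(w)$, and \eqref{eq:int} gives
\[
(x^{+},z^{+})=\bigl(f(F(w)),PS(w,v)\bigr)=T(S(w,v))\,.
\]
So in the coordinates $w$ the closed loop is \eqref{eq:reg}. Since $S$ is
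linear and onto, (a) holds. The closed-loop trajectories correspond through
$T$ to the solutions of \eqref{eq:reg}, that is, to the sequences $y$, and
these correspond to the solutions of \eqref{eq:sys} by
Lemma~\ref{lem:free}. This proves (b).
\end{proof}

The correspondence in (b) is the natural one: it sends $(x,z,v)$ to the same
state $x$ and the input $u=\beta(x,z,v)$ produced by the feedback.

\begin{rem}\label{rem:small}
The register \eqref{eq:reg} is longer than necessary, and the same proof
also gives the controller dimension obtained in \cite{DKS}. Suppose that $F$
depends only on the entries $w_{i}^{j}$ with $i\leq r_{j}$, for
$j=1,\dots,m$. The left-hand side of \eqref{eq:int} then does not contain
the sample $y^{j}(k+r_{j}+1)$. Neither does the right-hand side, so $F_{x}$
is independent of $w_{r_{j}}^{j}$. Now take the entries $w_{i}^{j}$ with
$i<r_{j}$ as the state of the register, take $v^{j}=w_{r_{j}}^{j}$ as its
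input, and write $F_{u}(w,v)$ for $F_{u}(w)$. The proof is otherwise
unchanged. It yields $\dim(z)=r_{1}+\dots+r_{m}-n$ and
$y^{j}(k+r_{j})=v^{j}(k)$, where chains of length $r_{j}=0$ are allowed.
\end{rem}

\begin{rem}
The route of \cite{DKS} has five stages:
\begin{enumerate}
\item[(i)] coordinates and shift operators on two infinite-dimensional
trajectory spaces,
\item[(ii)] functional independence of all shifts of $\varphi$,
\item[(iii)] uniqueness of $F$, the identity \eqref{eq:int}, and the absence
of the highest shifts from $F_{x}$,
\item[(iv)] completion of the submersion $F_{x}$ to a diffeomorphism,
\item[(v)] transformation of the closed loop by means of the shift
operators.
\end{enumerate}
The variant in \cite{KDGSa} works with finitely many of the coordinates
(i), takes (ii) and (iii) from \cite{DKS}, and shortens (v). In the present
proof, the regularity of the single square matrix $DH(0)$ replaces
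(i)--(iii). It gives at once the identity \eqref{eq:int} and the second
inverse relation needed for (b). Stage (iv) is kept, and (v) is one
equation. The independence (ii), which is only sketched in \cite{DKS},
becomes a by-product: by Lemma~\ref{lem:free}, the map from solutions to any
finite set of output samples has a smooth local right inverse.
\end{rem}

\begin{example}
The system
\[
x^{1,+}=u^{1},\quad x^{2,+}=u^{2},\quad x^{3,+}=x^{3}+x^{1}u^{2}+x^{2}u^{1}
\]
of \cite[Example~1]{DKS} has the flat output
\[
y(k)=\bigl(x^{1}(k-1),\;x^{3}(k)-x^{2}(k)x^{1}(k-1)\bigr)
\]
with $(r_{1},r_{2})=(3,2)$. We work near the equilibrium $x=(1,0,0)$,
$u=(1,0)$, without moving it to the origin. For the register of
Remark~\ref{rem:small} and the choice $z=(w_{0}^{1},w_{2}^{1})$, the map
$T^{-1}$ is
\begin{align*}
(w_{0}^{1},w_{1}^{1},w_{2}^{1})&=(z^{1},\,x^{1},\,z^{2})\,,\\
(w_{0}^{2},w_{1}^{2})&=(x^{3}-x^{2}z^{1},\,x^{3}+x^{2}z^{2})\,.
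\end{align*}
The feedback becomes
\begin{align*}
z^{1,+}&=x^{1}\,, & u^{1}&=z^{2}\,,\\
z^{2,+}&=v^{1}\,, & u^{2}&=\frac{v^{2}-x^{3}-x^{2}z^{2}}{x^{1}+v^{1}}\,,
\end{align*}
and substitution confirms that the closed loop consists of two shift chains
of lengths $3$ and $2$.
\end{example}

\subsection{Reachability}

The reachability result \cite[Theorem~2]{DKS} can be read off from the same
register.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:main}, any two states sufficiently
close to the equilibrium are connected by a trajectory of \eqref{eq:sys}
with $r+1$ steps.
\end{cor}

\begin{proof}
To pass from $x_{i}$ to $x_{f}$, start the closed loop at $(x_{i},0)$ and
apply the $r+1$ blocks of $T^{-1}(x_{f},0)$ as successive inputs $v$. The
register then contains $T^{-1}(x_{f},0)$, so $x=x_{f}$.
\end{proof}

\section{Conclusion}

We have reproved the local dynamic feedback linearization theorem of
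\cite{DKS} for smooth submersive systems that are flat around an
equilibrium, including both properties of the closed loop and the dimension
of the controller. The simplification comes from testing identities in
finitely many samples on periodic trajectories, where a one-sided inverse is
two-sided for reasons of dimension. The argument uses the equilibrium as a
periodic base trajectory. It does not treat flatness along non-periodic
reference trajectories, nor the question raised in \cite{DKS} of whether
every dynamic feedback linearizable system is flat.

\begin{thebibliography}{99}

\bibitem{FLMR95}
M.~Fliess, J.~L\'evine, P.~Martin, and P.~Rouchon, ``Flatness and defect of
non-linear systems: introductory theory and examples,'' \emph{Int. J.
Control}, vol.~61, no.~6, pp.~1327--1361, 1995.

\bibitem{FLMR99}
M.~Fliess, J.~L\'evine, P.~Martin, and P.~Rouchon, ``A Lie-B\"acklund
approach to equivalence and flatness of nonlinear systems,'' \emph{IEEE
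Trans. Automat. Control}, vol.~44, no.~5, pp.~922--937, 1999.

\bibitem{SRA04}
H.~Sira-Ram\'irez and S.~Agrawal, \emph{Differentially Flat Systems}. New
York: Marcel Dekker, 2004.

\bibitem{KK13}
A.~Kaldm\"ae and \"U.~Kotta, ``On flatness of discrete-time nonlinear
systems,'' in \emph{Proc. 9th IFAC Symposium on Nonlinear Control Systems},
2013, pp.~588--593.

\bibitem{ABM08}
E.~Aranda-Bricaire and C.~Moog, ``Linearization of discrete-time systems by
exogenous dynamic feedback,'' \emph{Automatica}, vol.~44, no.~7,
pp.~1707--1717, 2008.

\bibitem{GM20}
P.~Guillot and G.~Mill\'erioux, ``Flatness and submersivity of discrete-time
dynamical systems,'' \emph{IEEE Control Systems Letters}, vol.~4, no.~2,
pp.~337--342, 2020.

\bibitem{DKS}
J.~Diwold, B.~Kolar, and M.~Sch\"oberl, ``A trajectory-based approach to
discrete-time flatness,'' \emph{IEEE Control Systems Letters}, vol.~6,
pp.~289--294, 2022, arXiv:2012.08170.

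\bibitem{KDGSa}
B.~Kolar, J.~Diwold, C.~Gst\"ottner, and M.~Sch\"oberl, ``On the exact
linearization and control of flat discrete-time systems,''
arXiv:2201.00189, 2022.

\bibitem{SKS26}
J.~Schrotshamer, B.~Kolar, and M.~Sch\"oberl, ``On the exact linearization
of multi-input discrete-time flat systems,'' arXiv:2610.08697, 2026.

\bibitem{Got73}
W.~Gottschalk, ``Some general dynamical notions,'' in \emph{Recent Advances
in Topological Dynamics}, Lecture Notes in Mathematics, vol.~318. Berlin:
Springer, 1973, pp.~120--125.

\bibitem{CSC12}
T.~Ceccherini-Silberstein and M.~Coornaert, ``Surjunctivity and
reversibility of cellular automata over concrete categories,''
arXiv:1203.6492, 2012.

\bibitem{Phu21}
X.~K. Phung, ``LEF-groups and endomorphisms of symbolic varieties,''
arXiv:2112.00603, 2021.

\bibitem{KDGSb}
B.~Kolar, J.~Diwold, C.~Gst\"ottner, and M.~Sch\"oberl, ``Discrete-time
flatness and linearization along trajectories,'' arXiv:2210.09247, 2022.

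\end{thebibliography}

\end{document}
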